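# Resolving singularities in noisy data: each sheet doubles the number of moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to resolve a union of $m$ intersecting $C^k$ manifolds of dimension $d$, observed in Gaussian noise of size $\sigma$, with no assumption on how they meet. For $m\ge2$, Hausdorff accuracy $\sigma^k$ takes $\sigma^{-d-3(k-1)2^{m-1}+o(1)}$ samples. Testing $m$ manifolds against $m+1$ at that accuracy takes $\sigma^{-d-(k-1)2^{m+1}+o(1)}$. The exponents are thus exponential in $m$, whereas for finite mixtures they are linear. For two manifolds we also find the sharp dependence on the angle of intersection. The upper bounds come from applying the graph Laplacian to polynomials.

## 1. Introduction

A dataset in $\mathbb R^N$ is often modelled as a sample from a union $\Omega=\Omega_1\cup\dots\cup\Omega_m$ of $d$-dimensional manifolds, which we call sheets. The points where sheets cross or touch are singularities of the data. Andersson and Avelin [3] computed the graph Laplacian of a linear function near such points. They used it to test for an intersection and to estimate its position and angle. They also observed that the test loses power at small angles, and that on average Gaussian noise only shifts the bandwidth and rescales the operator.

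These observations raise a basic question. How many noisy samples does any method need to resolve a singularity, when the sheets are curved and may meet at arbitrarily small angles?

### 1.1. Motivation

Where $m$ sheets are almost tangent, the normal coordinate of the data looks like a mixture of $m$ Gaussians. Such a mixture is determined by $2m-1$ moments, and locating its centres to accuracy $r\le\sigma$ takes about $(\sigma/r)^{2(2m-1)}$ samples [10, 15]. One would expect the same count for manifolds.

This expectation fails from three sheets on. Noise hides the fine wrinkles of a sheet, so a sheet behaves like a narrow cloud and not like an atom. Suppose that a polynomial of degree $q$ separates two configurations, and add to both a sheet at a much greater height. The polynomial is very large there. A simple zero would remove the contribution of an atom, but a cloud requires a zero of order $q$. So the degree doubles, and we prove that no method avoids this cost.

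### 1.2. Overview of results

The results are governed by the sequence
$$q_1,q_2,q_3,\ldots=1,2,3,4,6,8,12,16,24,\ldots,$$
defined by $q_0=0$, $q_1=1$, and $q_{2j}=2^j$, $q_{2j+1}=3\cdot2^{j-1}$ for $j\ge1$.

- Theorem 2 bounds the sample size needed to recover any union of $m$ sheets, at every noise level. The number of moments that enters is $q_{2m-1}$.
- Theorem 3 gives a matching lower bound, at scales above the noise level, for data that lie close to the sheets.
- Theorem 4 treats data that lie exactly on the sheets before noise is added. Accuracy $\sigma^k$ takes $\sigma^{-d-2(k-1)q_{2m-1}+o(1)}$ samples. For $k=2$ and $m=1,2,3,4$ the exponents are $d+2$, $d+6$, $d+12$ and $d+24$.
- Theorem 5 gives the sharp dependence on the angle for two sheets.
- Theorem 6 gives a test of $m$ sheets against $m+1$, with the optimal number of moments $q_{2m}=2^m$.

All proofs are in the appendices.

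## 2. Earlier work

The asymptotics of the graph Laplacian at singularities were found in [4] and made explicit in [3]. Without noise, one $C^k$ manifold can be estimated at the rate $(\log n/n)^{k/d}$ [2], and Aamari and Berenfeld [1] obtain optimal rates for unions regardless of how they intersect.

For a single manifold in Gaussian noise of fixed size, the rates are logarithmic [7]. For small noise, accuracy $O(\sigma^2)$ is obtained from about $\sigma^{-d-4}$ samples in [6], and accuracy $O(\sigma^2\log(1/\sigma))$ from $\sigma^{-d-3}$ samples in [16]. Minimax bounds in a critical noise regime appear in [17].

For singular sets in noise, parametric rates are known near the regular points of an algebraic set [8] and for junctions of separated straight rays [13]. Minimax rates for the related problem of multi-manifold clustering are studied in [5].

Several tools below are borrowed:

- describing a union by a product of equations, from [14];
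- local polynomial patches, from [2];
- debiasing moments and comparing them through polynomials, from [8, 15];
- majority voting over blocks, from [12];
- hiding oscillations of a manifold in noise, from [7].

A relative of our doubling effect is known for the Lanczos method. There, replacing eigenvalues by tiny intervals can greatly increase the polynomial degree that is required [9, 11].

## 3. Basic mathematical objects and theory

### 3.1. Conditions on manifolds

Fix integers $1\le d<N$, $k\ge2$ and $m\ge1$. Fix also $\tau>0$ small and $\Lambda$ large in terms of these. Constants $c,C,\ell_0,\theta_0>0$ depend only on these six parameters, unless we say otherwise.

**Definition 3.1.** A *sheet* is a nonempty compact $d$-dimensional $C^k$ submanifold $M\subset B_1(0)$, without boundary, with the following property. For each $x\in M$ there is a map $g_x:T_xM\to T_xM^\perp$ with
$$g_x(0)=0,\qquad Dg_x(0)=0,\qquad \|D^jg_x\|_\infty\le\Lambda\quad(1\le j\le k),$$
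whose graph $\{x+u+g_x(u)\}$ coincides with $M$ in $B_\tau(x)$. We write $\pi_{x,M}$ for the orthogonal projection onto $T_xM$.

**Definition 3.2.** A *model* in $\mathcal P_m(a)$ consists of at most $m$ sheets $\Omega_i$, with union $\Omega$, and the law $\mu$ of a random vector $X+U$. Here $X$ has law $\sum_ip_i\mathcal H^d|_{\Omega_i}$ with measurable densities $\Lambda^{-1}\le p_i\le\Lambda$, and $|U|\le a$. The displacement $U$ may depend on $X$. The model belongs to $\mathcal P_m(a,\theta)$ if also
$$|x-y|+\|\pi_{x,\Omega_i}-\pi_{y,\Omega_j}\|\ge\theta\qquad(x\in\Omega_i,\ y\in\Omega_j,\ i\ne j).$$

Thus $a$ is a thickness, and $\theta$ bounds the angles of intersection from below. For $\theta=0$ the sheets may touch or overlap in any way.

We observe i.i.d. points $Y_1,\dots,Y_n$ with law $\mu*\gamma_\sigma$, where $\gamma_\sigma$ is the $\mathcal N(0,\sigma^2I)$ density and $\sigma>0$ is known. Accuracy $r$ is *attainable* on a class if some estimator satisfies $\mathbb P(d_H(\widehat\Omega,\Omega)\le r)\ge3/4$ for all of its models. Here $d_H$ is the Hausdorff distance.

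### 3.2. Graph Laplacian

Let $K_t(x,y)=e^{-|x-y|^2/t}$. For a block $I$ of $b$ observations, the graph Laplacian and the degree are
$$L_{I,t}f(x)=\frac1b\sum_{j\in I}K_t(x,Y_j)(f(x)-f(Y_j)),\qquad D_{I,t}(x)=\frac1b\sum_{j\in I}K_t(x,Y_j).$$
So $f(x)D_{I,t}(x)-L_{I,t}f(x)$ is the block average of $\Psi_f=K_t(x,\cdot)f$.

Put $t'=t+2\sigma^2$ and let $Z$ be standard normal. Completing the square gives
$$\psi_f(z):=\mathbb E\,\Psi_f(z+\sigma Z)=(t/t')^{N/2}K_{t'}(x,z)\;\mathbb E f\Big(x+\tfrac t{t'}(z-x)+\sigma\sqrt{t/t'}\,Z\Big).\tag{3.1}$$
For linear functions this is the noise identity of [3]. The last factor defines a triangular bijection on polynomials. Hence every polynomial times $K_{t'}(x,\cdot)$ equals $\psi_f$ for exactly one polynomial $f$.

### 3.3. The class of functions

Fix a resolution $0<\ell\le\ell_0$ and put $t=\ell^2+6\sigma^2$. Define the window $W(z)=e^{-|z|^2/t'}w(z)$, where $w=1$ if $\sigma\le\ell$, and otherwise
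$$w(z)=\prod_{j=1}^N\Big(\frac{T_J(z_j/9)}{Jz_j/9}\Big)^{2\beta}.$$
Here $T_J$ is the Chebyshev polynomial of an odd degree $J\in[1/\ell,3/\ell]$, and $\beta$ is a large integer depending on $d,k,m$.

Let $\mathcal F_x$ be the space of polynomials $f$ such that $\psi_f=W(\cdot-x)P$ with $\deg P\le2^mk^2$. Its dimension $p$ is a constant.

### 3.4. A concentration inequality

Let $\mathcal G\subset B_1(0)$ be an $\ell$-net of $B_1(0)$ with at most $(3/\ell)^N$ points, and let $\alpha\in(0,1)$. Split the sample into $S=\lceil4\log(|\mathcal G|/\alpha)\rceil$ blocks of size $b=\lfloor n/S\rfloor\ge1$.

A block $I$ *fits* a candidate model at $x$ if, for every nonzero $f\in\mathcal F_x$,
$$\big|f(x)D_{I,t}(x)-L_{I,t}f(x)-\mathbb E\Psi_f(Y)\big|^2<\frac{8p}{b}\,\mathbb E\Psi_f(Y)^2,\tag{3.2}$$
with expectations taken under the candidate. The candidate is *accepted* if, at each $x\in\mathcal G$, more than half of the blocks fit it.

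**Theorem 1.** *The true model is accepted with probability at least $1-\alpha$.*

Our estimator is the union of the sheets of any accepted model in the given class. Acceptance is an open condition on finitely many moments, so this model can be chosen measurably from a countable subfamily.

## 4. Main results

### General structure of results

Sample sizes will be expressed through
$$\mathcal N_q(\ell,\theta)=\ell^{-d}\Big(1+\frac\sigma{\ell^k}\Big)^2\Big(1+\frac\sigma{\ell^k+\theta\ell}\Big)^{2q-2},\qquad \mathcal E(\ell)=\Big(1+\frac{\sigma^2}\ell\Big)^{1/\ell}.$$
The first quantity is the cost of estimating $q$ normal moments on a patch of radius $\ell$. The second is the cost of localizing below the noise level. Note that $\mathcal E(\ell)\le e^{\sigma^2/\ell^2}$.

### 4.1. Arbitrary intersections

**Theorem 2.** *There is a constant $A$ with the following property. Let $m'\in\{m,m+1\}$, $q=q_{m+m'-1}$, $\theta\in[0,1]$, and*
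$$n\ge C\,\mathcal N_q(\ell,\theta)\,\mathcal E(\ell)^C\log\frac1{\alpha\ell}.\tag{4.1}$$
*If a model in $\mathcal P_m(\ell^k,\theta)$ and a model in $\mathcal P_{m'}(\ell^k,\theta)$ are both accepted, then their unions satisfy $d_H(\Omega,\Omega')<A\ell^k$.*

*In particular, with $q=q_{2m-1}$, the estimator has error less than $A\ell^k$ on $\mathcal P_m(\ell^k,\theta)$ with probability at least $1-\alpha$.*

Hausdorff accuracy also recovers the branches at each singular point, and hence their angles.

**Lemma 4.1.** *Let $\Omega,\Omega'$ be unions of at most $m+1$ sheets with $d_H(\Omega,\Omega')\le\ell^k$. For every sheet $M$ of $\Omega$ and $x\in M$, there are a sheet $M'$ of $\Omega'$ and $x'\in M'$ with*
$$|x-x'|\le C\ell^k,\qquad\|\pi_{x,M}-\pi_{x',M'}\|\le C\ell^{k-1}.$$

### 4.2. Thick sheets

**Theorem 3.** *For every $A\ge1$ there is $c>0$ such that, for $\ell\le c$, accuracy $A\ell^k$ is not attainable on $\mathcal P_m(\ell^k)$ when*
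$$n\le c\,\mathcal N_{q_{2m-1}}(\ell,0)\log(1/\ell).$$

For $\sigma\le\ell$ this matches Theorem 2 up to a constant. Thick sheets arise in practice: the neural network data of [3] lie within a known distance of the zero set being studied.

### 4.3. Exact manifolds

The same exponent governs sheets of thickness zero.

**Theorem 4.** *Let $\gamma_m=d+2(k-1)q_{2m-1}$, and let $\sigma$ be small.*

1. *Accuracy $\sigma^k$ is attainable on $\mathcal P_m(0)$ if $n\ge C\sigma^{-\gamma_m}\log(1/\sigma)$.*
2. *For every $\gamma<\gamma_m$ there is $\varepsilon>0$ such that, for all sufficiently small $\sigma$, even accuracy $\sigma^{k-\varepsilon}$ is not attainable on $\mathcal P_m(0)$ if $n\le\sigma^{-\gamma}$.*

### 4.4. The angle of intersection

**Theorem 5.** *Let $m=1$, or let $m=2$ and $d\ge2$. For every $A\ge1$ there is $c>0$ such that, for $\ell\le c$, $\theta\le\theta_0$ and all $\sigma>0$, accuracy $A\ell^k$ is not attainable on $\mathcal P_m(0,\theta)$ when*
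$$n\le c\,\mathcal N_{2m-1}(\ell,\theta)\,\mathcal E(\ell)^c\log(1/\ell).$$

**Remark 4.2.** Theorems 2 and 5 determine the minimax error for two sheets at every small angle and every noise level. For instance, in the range $\ell^k\le\theta\ell\le\sigma\le\ell$ it has order
$$\ell^k\asymp\Big(\frac{\sigma^6\log n}{\theta^4\,n}\Big)^{k/(2k+4+d)}.$$

**Remark 4.3.** By Theorem 5, sample sizes polynomial in $1/\sigma$ improve on accuracy $\sigma^k$ only by logarithmic factors. This makes $\sigma^k$ the natural target in Theorem 4. For fixed $\sigma$ and $n\to\infty$, the minimax error has order $(\log\log n/\log n)^k$ for every $m$. The lower bound $1/\log n$ in [7] concerns noncompact manifolds.

## 5. Hypothesis test for singularities

Consider the hypotheses

- $H_0$: the model is in $\mathcal P_m(a)$.
- $H_1(r)$: the model is in $\mathcal P_{m+1}(a)$, and $\Omega$ has Hausdorff distance at least $r$ from every union of at most $m$ sheets.

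We reject $H_0$ if no model in $\mathcal P_m(a)$ is accepted. For $m=1$ this tests for an intersection as in [3], but the null hypothesis now allows curvature, a nonuniform density and noise.

**Theorem 6.** *The test has level $\alpha$. Moreover:*

1. *Let $a\le\ell^k$, and let $A$ be as in Theorem 2. If (4.1) holds with $q=2^m$ and $\theta=0$, the power against $H_1(A\ell^k)$ is at least $1-\alpha$. This alternative contains every model in which $m+1$ sheets meet at a point with tangent projections pairwise at least $C\ell^{k-1}$ apart.*
2. *Let $a=\ell^k$. If $n\le c\,\mathcal N_{2^m}(\ell,0)$, no test of $H_0$ against $H_1(A\ell^k)$ has both errors at most $1/4$.*
3. *Let $a=0$ and $\gamma<d+(k-1)2^{m+1}$. If $\sigma$ is small and $n\le\sigma^{-\gamma}$, no test of $H_0$ against $H_1(\sigma^k)$ has both errors at most $1/4$.*

## 6. Final remarks

Without noise, intersections do not affect the rate of estimation. With noise, they determine the sample size at which accuracy $\sigma^k$ becomes possible, and this size is doubly exponential in the number of sheets. The cost comes from near tangency. For fixed $\theta>0$, Theorem 2 reaches accuracy $\sigma^k$ with the exponent of a single sheet.

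We have not determined the exact rate for $m\ge3$ sheets of thickness zero at accuracies strictly between $\sigma^k$ and $\sigma$. The bounds in parts 1 and 2 of Theorem 6 differ by a logarithm when $\sigma\le\ell$. Our procedure assumes that $\sigma$ is known, its constants depend on $N$, and we do not claim that it is computationally efficient.

## Appendix A. Preliminaries and proof of Theorem 1

### A.1. Variances and the window

Let $\zeta\in\mathbb C^N$ have density $\pi^{-N}e^{-|\zeta|^2}$. The function $\psi_f$ is entire, and
$$\mathbb E\,\Psi_f(z+\sigma Z)^2=\sum_{\mathbf j\in\mathbb N^N}\frac{\sigma^{2|\mathbf j|}}{\mathbf j!}\big(\partial^{\mathbf j}\psi_f(z)\big)^2=\mathbb E\,|\psi_f(z+\sigma\zeta)|^2.\tag{A.1}$$
This is the Segal–Bargmann identity. The first equality is Parseval's formula for Hermite polynomials, and the second is Parseval's formula for the monomials $\zeta^{\mathbf j}$.

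Write $\langle z\rangle=1+|z|/\ell$.

**Lemma A.1.** *We have $W\ge0$ on $\mathbb R^N$ and $W\ge c$ on $B_{3\ell}(0)$. For real $|z|\le3$ and all $\zeta\in\mathbb C^N$,*
$$|W(z+\sigma\zeta)|\le C\langle z\rangle^{-\beta}e^{|\zeta|^2/8}(1+C\sigma|\zeta|)^{C/\ell}.$$

*Proof.* Put $u(s)=T_J(s)/(Js)$. Since $|T_J(\sin\varphi)|=|\sin J\varphi|$, we have $|u(s)|\ge2/\pi$ for real $|s|\le1/J$. This gives the lower bound.

As $t'\ge8\sigma^2$, the Gaussian factor at $z+\sigma\zeta$ has modulus at most $e^{-|z|^2/(2t')+|\zeta|^2/8}$. If $\sigma\le\ell$, then $t'\le9\ell^2$ and we are done.

Otherwise, use $|T_J(v)|\le\max_\pm|v\pm\sqrt{v^2-1}|^J$. For real $|s|\le1/3$ and complex $h$ it gives $|T_J(s+h)|\le(1+C|h|)^J$. Together with the maximum principle on the disc of radius $1/J$, this yields
$$|u(s+h)|\le\frac{C(1+C|h|)^J}{1+J|s+h|}\le\frac{C(1+C|h|)^{2J}}{1+J|s|}.$$
Multiply over the coordinates. ∎

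For $v,y\ge0$ and $R>0$ we have $1+vy\le(1+Rv^2/2)(1+y^2/(2R))$. Taking $R=C/\ell$ shows that for every $C$ there is $C'$ with
$$(1+C\sigma|\zeta|)^{C/\ell}\le\mathcal E(\ell)^{C'}e^{|\zeta|^2/2}.\tag{A.2}$$

### A.2. Proof of Theorem 1

Fix $x$, and take an orthonormal basis of $\{\Psi_f:f\in\mathcal F_x\}$ in $L^2(\mu*\gamma_\sigma)$. The squared errors of the $p$ block averages have a sum with expectation at most $p/b$. By Markov's inequality and Cauchy–Schwarz, a block fails (3.2) with probability at most $1/8$. By Hoeffding's inequality, at least half of the blocks fail with probability at most $e^{-S/4}$. Sum over $x\in\mathcal G$. ∎

## Appendix B. Proofs of Lemma 4.1 and Theorem 2

### B.1. Local equations

List the sheets of two unions together as $\Omega_0,\Omega_1,\dots$, and move the origin to a point of $\Omega_0$. Let $x_i$ be a point of $\Omega_i$ nearest to $0$, and put $\pi_i=\pi_{x_i,\Omega_i}$, so that $\pi_ix_i=0$. Let $\bar g_i$ be the Taylor polynomial of $g_{x_i}$ at $0$ of degree $k-1$. Define
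$$F_i(z)=z-x_i-\pi_iz-\bar g_i(\pi_iz),\qquad\phi(z)=z-F_0(z),\qquad\delta_i=\max_{|z|\le\ell}|F_i(\phi(z))|.$$
The $F_i$ are polynomial maps with bounded coefficients, and $\phi(z)$ depends only on $\pi_0z$. The number $\delta_i$ measures the separation of $\Omega_i$ from $\Omega_0$ at scale $\ell$, and $\delta_0=0$.

Below, all exponents of $\langle z\rangle$ denoted by $C$ depend only on $k$ and $m$.

**Lemma B.1.** *For $|z|\le3$:*

- *(a) $|F_i(z)|\le C\operatorname{dist}(z,\Omega_i)+C|z|^k$.*
- *(b) $|x_i|\le\delta_i$ and $\|\pi_i-\pi_0\|\le C\delta_i/\ell$.*
- *(c) $|F_i(\phi(z))|\le C\delta_i\langle z\rangle^C$ and $|F_i(z)-F_i(\phi(z))|\le C|F_0(z)|$.*
- *(d) $|F_0(z)|\le C|F_i(z)|+C(\delta_i+\ell^k)\langle z\rangle^C$.*

*Proof.* (a) For $y\in\Omega_i$ we have $|F_i(y)|\le C|y|^k$. This is Taylor's theorem if $|y-x_i|<\tau$, and otherwise it holds because $|y|\ge\tau/2$. Take $y$ nearest to $z$ and use that $F_i$ is Lipschitz on bounded sets.

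(b) The polynomial $F_i\circ\phi$ has value $-x_i$ and derivative $(I-\pi_i)\pi_0$ at $0$. This derivative has norm $\|\pi_i-\pi_0\|$, since the projections have equal rank. Now use equivalence of norms on polynomials of bounded degree.

(c) This follows from the same equivalence of norms and the Lipschitz bound.

(d) The claim is clear if $\delta_i\ge c\ell$ or $|z|\ge c$, since $|F_0(z)|\le C|z|$. Otherwise (b) gives $\|DF_i-(I-\pi_0)\|\le1/2$ on the segment from $\phi(z)$ to $z$. The segment has direction $F_0(z)\in\ker\pi_0$. Hence $|F_i(z)-F_i(\phi(z))|\ge|F_0(z)|/2$, and (c) finishes the proof. ∎

If $\delta_i>0$, choose a unit vector $v_i$ such that $f_i=v_i\cdot F_i/\delta_i$ satisfies $\max_{|z|\le\ell}|f_i(\phi(z))|=1$. Any product $\Pi$ of boundedly many $f_i$ then satisfies
$$\int_{u\in T_0\Omega_0,\ |u|\le\ell}\Pi(\phi(u))^2\,du\ge c\ell^d.\tag{B.1}$$
Indeed, after rescaling, the factors range over a compact set of nonzero polynomials, and a product of nonzero polynomials is nonzero.

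### B.2. Proof of Lemma 4.1

Take $\Omega_0=M$ and $x=0$. For $|z|\le\ell$, the point $\phi(z)$ is within $C\ell^k$ of $\Omega_0$, and hence of some sheet $\Omega_i$ of $\Omega'$. By (a), $|F_i(\phi(z))|\le C\ell^k$ for that sheet.

Let $\delta$ be the least $\delta_i$ among the sheets of $\Omega'$. If $\delta>0$, the product of their $f_i\circ\phi$ is therefore bounded by $C\ell^k/\delta$ on $B_\ell(0)$. So (B.1) gives $\delta\le C\ell^k$. Apply (b). ∎

### B.3. Proof of Theorem 2

Suppose that two accepted models, with laws $\mu,\mu'$, have $r=d_H(\Omega,\Omega')\ge A\ell^k$. Only the total number of sheets will matter. By symmetry we may therefore assume that $0\in\Omega_0\subset\Omega$ and $\operatorname{dist}(0,\Omega')=r$.

Let $\mu_i$ be the part of $\mu$ or $\mu'$ that comes from $\Omega_i$. It is supported within $\ell^k$ of $\Omega_i$. A sheet has volume at most $Cs^d$ in any ball of radius $s$. So we can fix $\beta$ large enough that
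$$\int\langle z\rangle^{C-\beta}\,d\mu_i\le C\ell^d\tag{B.2}$$
for all the exponents that occur below.

**The test function.** Let $\eta>0$ be a small constant. At most $2m$ of the $\delta_i$ are nonzero. Hence there is $r_0\in[\eta^{2m}r,r]$ such that no $\delta_i$ lies in $(\eta r_0,r_0)$. We take $A\ge\eta^{-2m-1}$, so that $\ell^k\le\eta r_0$.

Call a sheet *passive* if $\delta_i\le\eta r_0$, and *active* otherwise. The sheet $\Omega_0$ is passive. By (b), all sheets of $\Omega'$ are active. Number the active sheets so that
$$r_0\le\delta_1\le\dots\le\delta_s,\qquad s\le m+m'-1.$$

Put $e_i=q_i-q_{i-1}$. These exponents are $1,1,1,1,2,2,4,4,\dots$. They are nondecreasing and $q_{i+1}\ge2q_{i-1}$, so
$$e_i+e_j\ge q_{i-1}=e_1+\dots+e_{i-1}\qquad(i<j).\tag{B.3}$$

Choose $x\in\mathcal G$ within $\ell$ of the new origin, and set
$$\Pi=\prod_{i=1}^sf_i^{e_i},\qquad\psi(z)=W(z-x)\,\Pi(z)\,\Pi(\phi(z)).$$
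Then $\psi=\psi_f$ for some $f\in\mathcal F_x$.

**Passive sheets.** Let $z\in\operatorname{supp}\mu_j$ with $j$ passive. By (a) and (d), $|F_0(z)|\le C\eta r_0\langle z\rangle^C$. So (c) gives
$$|\Pi(z)-\Pi(\phi(z))|\le C\eta\langle z\rangle^C.$$
By Lemma A.1 and (B.2), the passive sheets contribute to $\int\psi\,d\mu$ at least
$$\int W(z-x)\,\Pi(\phi(z))^2\,d\mu_0-C\eta\ell^d.$$
The integral is at least $c\ell^d$ by (B.1). Here we use that a displacement of size $\ell^k$ within $B_{2\ell}(0)$ changes $\Pi\circ\phi$ by only $O(\ell^{k-1})$. Fix $\eta$ so that the passive contribution is at least $c\ell^d/2$.

**Active sheets.** Let $h\in\mathbb C^N$. Write $\lesssim$ for an inequality up to a factor $C\langle z\rangle^C(1+|h|)^C$, where the leading constant may depend on $\eta$ but not on $A$. Put
$$Q_i=\frac{|F_i(z+h)|}{\delta_i+|h|},\qquad\text{so that}\qquad|\Pi(z+h)|\le\prod_{i=1}^sQ_i^{e_i}\Big(1+\frac{|h|}{\delta_i}\Big)^{e_i}.$$
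We claim that for $j$ active and $z\in\operatorname{supp}\mu_j$,
$$\prod_{i=1}^sQ_i^{e_i}\lesssim\epsilon:=\frac{\ell^k+|h|}{r+|h|}\le1.\tag{B.4}$$

By the definition of $r$, some sheet $\Omega_{j'}$ of the other union passes within $2r$ of $z$. Put $\delta=\max\{r,\min(\delta_j,\delta_{j'})\}$. By (a) and (d), $|F_0(z)|\lesssim\delta$. So (a) and (c) give
$$|F_j(z+h)|\lesssim\ell^k+|h|,\qquad|F_{j'}(z+h)|\lesssim r+|h|,\qquad|F_i(z+h)|\lesssim\delta_i+\delta+|h|.$$
Recall that $r\lesssim\delta_i$ for every active $i$.

If $j'$ is passive, then $\delta=r$. All the $Q_i$ are then $\lesssim1$ and $Q_j\lesssim\epsilon$, which proves (B.4).

If $j'$ is active, put $i_*=\min(j,j')$ and $\varrho=(\delta+|h|)/(r+|h|)\ge1$. Since $\delta\lesssim\delta_{i_*}$, we have
$$Q_i\lesssim\varrho\quad(i<i_*),\qquad Q_i\lesssim1\quad(i\ge i_*),\qquad Q_{j'}\lesssim1/\varrho,\qquad Q_j\lesssim\epsilon/\varrho.$$
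The product is therefore $\lesssim\epsilon\,\varrho^{\,q_{i_*-1}-e_j-e_{j'}}$. By (B.3) the exponent is not positive, and (B.4) follows.

Take $h=0$ in (B.4) and use (B.2). The active sheets contribute at most $C\ell^d/A$ in absolute value. Thus, for $A$ large,
$$\int\psi\,d(\mu-\mu')\ge c\ell^d.\tag{B.5}$$

**Variance.** On passive sheets all the $Q_i$ are $\lesssim1$, by (c). So $\prod Q_i^{e_i}\lesssim1$ on the supports of both laws. Also
$$|\Pi(\phi(z+h))|\le C\langle z\rangle^C(1+|h|/\ell)^C\le C\langle z\rangle^C(1+|h|)^{C/\ell}.$$
Put $h=\sigma\zeta$, and combine these bounds with (A.1), Lemma A.1, (A.2) and (B.2). Under either model we obtain
$$\mathbb E\Psi_f(Y)^2\le C\ell^d\,\mathcal E(\ell)^C\;\mathbb E\big[(1+|\zeta|)^Ce^{3|\zeta|^2/4}\big]\prod_{i=1}^s\Big(1+\frac\sigma{\delta_i}\Big)^{2e_i}.$$
The expectation over $\zeta$ is finite.

By (b), two sheets of the same union satisfy $\delta_i+\delta_j\ge c\theta\ell$. Since $\delta_0=0$, all active sheets except possibly the first have $\delta_i\ge c\theta\ell$. All of them have $\delta_i\ge\ell^k$. As $e_1=1$ and $\sum e_i\le q$, we conclude that
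$$\mathbb E\Psi_f(Y)^2\le C\ell^{2d}\,\mathcal N_q(\ell,\theta)\,\mathcal E(\ell)^C.\tag{B.6}$$

**Conclusion.** Both models are accepted, so some block fits both at $x$. Now (3.2), (B.5) and (B.6) give $b\le C\mathcal N_q(\ell,\theta)\mathcal E(\ell)^C$. This contradicts (4.1) when its constant is large. The last assertion follows from Theorem 1. ∎

## Appendix C. Tools for the lower bounds

### C.1. The base manifold

We work in $\mathbb R^{d+1}=\{(s,y)\}$, since the remaining coordinates will be pure noise. Fix a smooth convex body in $B_{1/2}(0)\cap\{y\le0\}$ whose boundary $M^*$ contains the face $\{(s,0):|s|\le1/4\}$.

Each of our measures is built from the uniform law on $M^*$, by moving the mass at $x$ along the outer normal according to a measure $\nu_x$ on $\mathbb R$. Suppose that
$$\nu_x=\sum_iw_i(x)\,\delta_{g_i(x)},\qquad\frac1{10m}\le w_i\le3,$$
with heights $g_i$ that are small in $C^k(M^*)$ and total mass one. Then we obtain a model of thickness zero, since $\tau$ is small and $\Lambda$ is large. Spreading each atom over distance at most $a$ gives a model of thickness $a$.

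All local changes will be made in $|s|\le1/8$, which carries at most half of the mass. Fix a smooth $\chi:\mathbb R^d\to[0,1]$, supported in $B_1(0)$ and equal to $1$ on $B_{1/2}(0)$.

### C.2. Information bounds

For finite measures put
$$\mathsf H^2(\kappa,\kappa')=\frac12\int\big(\sqrt{\kappa*\gamma_\sigma}-\sqrt{\kappa'*\gamma_\sigma}\big)^2.$$
Adding the same measure to both arguments does not increase $\mathsf H^2$. For probability measures with $n\mathsf H^2<1/8$, the laws of the two samples have total variation distance below $1/2$. No test between them then has both errors at most $1/4$.

**Lemma C.1.** *For $\omega\in\{0,1\}^M$, let $\mu_\omega=\mu_*+\sum_{j=1}^M\kappa_j^{\omega_j}$ be probability measures. Suppose that all the $\kappa_j^0,\kappa_j^1$ have the same mass, at most $1/(2M)$, and that $\mathsf H^2(\kappa_j^0,\kappa_j^1)=\mathsf h^2$ for all $j$. If $4n\mathsf h^2\le\log(M/4)$, every estimator recovers a uniformly random $\omega$ with probability at most $1/e$.*

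*Proof.* The measure $\mu_\omega$ is the uniform mixture of the probability measures $\mu_*+M\kappa_j^{\omega_j}$. Reveal the component of each observation, and let $n_j$ be the counts. The $M$ binary problems are then independent.

One observation in problem $j$ has Hellinger affinity at least $1-M\mathsf h^2\ge1/2$. By Le Cam's inequality, the Bayes error in that problem is at least
$$\tfrac14(1-M\mathsf h^2)^{2n_j}\ge\tfrac14e^{-4M\mathsf h^2n_j}.$$
By Jensen's inequality, all the answers are right with probability at most $\exp(-\frac M4e^{-4n\mathsf h^2})$. ∎

Call a signed measure $\Delta_s(dy)\,ds$ on $\mathbb R^d\times[-\sigma,\sigma]$ *$\delta$-small* if $|\int y^j\Delta_s(dy)|\le\delta\sigma^j$ for all $s$ and all $j\ge0$.

**Lemma C.2.** *Let $\kappa^\omega=\nu^\omega_s(dy)\,ds$, $\omega=0,1$, be measures on $E\times[-\sigma,\sigma]$, where $E$ is bounded and the $\nu_s^\omega$ are probability measures. Suppose that $\kappa^1-\kappa^0$ is $2\delta$-small and equals $\varpi*\Delta$. Here $\varpi$ is a finite signed measure on the $s_1$-axis, and $\Delta$ is $\delta$-small and supported over a ball of radius $\lambda$. Then*
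$$\mathsf H^2(\kappa^0,\kappa^1)\le C\delta^2\lambda^d\,\|\varpi*\gamma_\sigma\|_{L^1(\mathbb R)}.$$

*Proof.* Put $V(y)=e^{|y|/\sigma+1/2}$. The Hermite expansion of $\gamma_\sigma(y-\xi)$ in powers of $\xi$ gives $|\Delta_s*\gamma_\sigma|\le\delta V\gamma_\sigma$. The same bound holds for $\nu_s^1-\nu_s^0$ with $2\delta$. Also $\nu_s^0*\gamma_\sigma\ge\gamma_\sigma/V$.

Hence the densities $u^\omega=\kappa^\omega*\gamma_\sigma$ satisfy
$$|u^1-u^0|\le2\delta V^2u^0,\qquad\int|u^1-u^0|\,ds\le C\delta\lambda^d\,\|\varpi*\gamma_\sigma\|_1\,V(y)\gamma_\sigma(y).$$
Insert both bounds in $\mathsf H^2\le\int(u^1-u^0)^2/u^0$. ∎

### C.3. Doubling the number of matching moments

Let $\rho_c$ be the law of $c+\cos\varphi$, with $\varphi$ uniform on $[0,2\pi]$. A *cloud* with centre $c$ is a measure $w(y-c)\rho_c(dy)$, where $w$ is a polynomial with $1/(8m)\le w\le2$ on $[-1,1]$.

**Lemma C.3.** *Let $m'\in\{m,m+1\}$ and $R\ge2$. There are probability measures $\nu^0,\nu^1$ on $[-R^C,R^C]$, sums of $m$ and $m'$ clouds respectively, whose moments of order less than $q_{m+m'-1}$ agree. The centres of $\nu^1$ are pairwise at least $R$ apart, and one of them has distance at least $R$ from all centres of $\nu^0$.*

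*Proof.* Start from the appropriate pair below. Its moments agree below the stated order $q$.

| Case | $\nu^0$ | $\nu^1$ | $q$ |
|---|---|---|---|
| $m=m'=1$ | $\rho_0$ | $\rho_R$ | 1 |
| $m'=m+1$ | $\rho_0$ | $\frac12\rho_{-R}+\frac12\rho_R$ | 2 |
| $m=m'\ge2$ | $\frac14\rho_0+\frac34\rho_{2R}$ | $\frac34\rho_R+\frac14\rho_{3R}$ | 3 |

We show that one more cloud doubles $q$. Suppose that the current measures have mass at most $m$ and live on $[-L,L]$, with $L\ge R$. Let $D\ge2L$. For polynomials $P_0,P_1$ of degree less than $q$, put
$$P(y)=P_0(y)(1-y/D)^q+P_1(y-D)(y/D)^q.$$
On $[-1,1]$, both $P-P_0$ and $P(D+\cdot)-P_1$ are $O((\|P_0\|+\|P_1\|)/D)$, with norms in $L^2(\rho_0)$. So for large $D$,
$$\|P_0\|+\|P_1\|\le C\|P\|_*,\qquad\text{where }\|P\|_*=\|P\|_{L^2(\rho_0+\rho_D)}.$$
By counting dimensions, every polynomial of degree less than $2q$ has this form.

On $[-L,L]$ we have $|P-P_0|\le CL^q\|P\|_*/D$. Since $\nu^1-\nu^0$ annihilates $P_0$,
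$$\Big|\int P\,d(\nu^1-\nu^0)\Big|\le CL^qD^{-1}\|P\|_*.$$
This functional is represented in $L^2(\rho_0+\rho_D)$ by a polynomial $P^*$ of degree less than $2q$, with $\|P^*\|_*\le CL^q/D$. Take $D=C'L^q$ with $C'$ large. Then $|P^*|\le1/(8m)$ on the supports of $\rho_0$ and $\rho_D$. The measures
$$\nu^0+\rho_D+P^*(\rho_0+\rho_D)\qquad\text{and}\qquad\nu^1+\rho_D$$
have the same moments below order $2q$.

Perform this step $m-1$ times in the second case and $m-2$ times in the third. All weights stay in $[1/8,2]$, and the common mass is at most $m$. Divide by this mass. ∎

## Appendix D. Proofs of Theorems 3–6

### D.1. Two types of bump

Take $\nu^0,\nu^1$ from Lemma C.3, and let $q=q_{m+m'-1}$. Given $a>0$, put $h=aR^C$ with $C$ as in that lemma, and $\lambda=C'h^{1/k}$ with $C'$ large. In all applications $h$ will be small.

The bump of type $\omega$ displaces the point $(s,0)$ by $a\chi(s/\lambda)\xi$, where $\xi\sim\nu^\omega$. This defines a model of thickness $a$. Its sheets have heights $ac_i\chi(s/\lambda)$, where the $c_i$ are the centres of $\nu^\omega$. By the choice of $\lambda$, these heights are small in $C^k$.

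Let $\kappa^\omega$ be the part of the measure over $B_\lambda(0)$. If $h\le\sigma$, then $\kappa^1-\kappa^0$ is $C(h/\sigma)^q$-small, and Lemma C.2 applies with $\varpi$ a unit point mass. If $h>\sigma$, we bound $\mathsf H^2$ by the mass. In both cases
$$\mathsf H^2(\kappa^0,\kappa^1)\le C\lambda^d\min\{1,h/\sigma\}^{2q}.\tag{D.1}$$

Over $B_{\lambda/2}(0)$ the sheets have heights $ac_i$. So the two unions have Hausdorff distance at least $aR$.

If $m'=m+1$, the union of type 1 also has distance at least $caR$ from *every* union of at most $m$ sheets. Suppose not, and apply Lemma 4.1 to its $m+1$ points above $s=0$. Each lies within $aR/10$ of a point of the other union with a nearly horizontal tangent plane. Two of these new points lie on the same sheet. Their difference $v$ is nearly vertical, so its normal component is at least $|v|/2$. But $0<|v|\le3h$, and Definition 3.1 bounds that component by $\Lambda|v|^2$. This is impossible for small $h$.

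### D.2. Proof of Theorem 3

Take $m'=m$, $a=\ell^k$ and $R=3A$. Then $h\asymp\ell^k$ and $\lambda\asymp\ell$, with constants depending on $A$. So (D.1) is at most $C/\mathcal N_q(\ell,0)$.

Place $M\ge c/\ell$ disjoint bumps on the face, with arbitrary types. Different choices of types give unions more than $2A\ell^k$ apart. An estimate with accuracy $A\ell^k$ therefore identifies all the types. Apply Lemma C.1. ∎

### D.3. Proof of Theorem 4

Part 1 is Theorem 2 with $\ell=A^{-1/k}\sigma$ and $\alpha=1/4$, since $\mathcal E(\ell)$ is then bounded.

For part 2 we replace each cloud by one rapidly oscillating sheet. Let $\varepsilon>0$ be small, and put
$$\eta=\sigma^{1+\varepsilon},\qquad a=c\eta^k,\qquad R=\sigma^{-(k+2)\varepsilon}.$$
For small $\sigma$ we have $aR=c\sigma^{k-2\varepsilon}$, $h\le\sigma^{k-C\varepsilon}\le\sigma$, and $\sigma\le\lambda\le\sigma^{1-C\varepsilon}$.

Let $c_i$, $w_i$ and $\bar w_i$ be the centres, weights and masses of the clouds of $\nu^\omega$. Define
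$$g_i(s,\varphi)=a\chi(s/\lambda)(c_i+\cos\varphi),\qquad\tilde w_i(s,\varphi)=\bar w_i+\chi\big(s/(2\lambda)\big)\big(w_i(\cos\varphi)-\bar w_i\big).$$
Let $\tilde\mu^\omega$ be the measure with heights $g_i(s,s_1/\eta)$ and weights $\tilde w_i(s,s_1/\eta)$. These heights are small in $C^k$, by the choice of $a$ and $\lambda$. If we average over $\varphi$ instead of setting $\varphi=s_1/\eta$, we obtain the thick model $\mu^\omega$ with one bump of type $\omega$.

We claim that noise makes these two measures almost equal. Let
$$\Phi(s,\varphi)=\sum_i\tilde w_i(s,\varphi)\,\gamma_\sigma\big(\cdot-(s,g_i(s,\varphi))\big)\in L^1(\mathbb R^{d+1}),$$
and let $\Phi_0$ be $\Phi$ minus its average over $\varphi$. Then
$$(\tilde\mu^\omega-\mu^\omega)*\gamma_\sigma=c\int\Phi_0(s,s_1/\eta)\,ds.$$
The function $\Phi_0$ is smooth and vanishes for $|s|\ge2\lambda$. Since $h\le\sigma\le\lambda$, it satisfies $\|\partial_{s_1}^j\Phi_0\|_1\le C_j\sigma^{-j}$. Integrate by parts $j$ times in $s_1$, using periodic antiderivatives in $\varphi$ with mean zero. This gives
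$$\|(\tilde\mu^\omega-\mu^\omega)*\gamma_\sigma\|_1\le C_j(\eta/\sigma)^j=C_j\sigma^{j\varepsilon}\qquad\text{for every }j.$$

In particular, $\tilde\mu^\omega$ has mass $1+O(\sigma^{j\varepsilon})$. After normalization it is a model of thickness zero, and the same bound holds. Taking $j$ large and using (D.1), we get
$$\mathsf H^2(\tilde\mu^0,\tilde\mu^1)\le C_\varepsilon\,\sigma^{d+2(k-1)q-C\varepsilon}.\tag{D.2}$$

For $m'=m$ the two unions are at least $a(R-2)>2\sigma^{k-\varepsilon}$ apart. If $C\varepsilon<\gamma_m-\gamma$ and $n\le\sigma^{-\gamma}$, then $n\mathsf H^2\to0$. So no estimator has accuracy $\sigma^{k-\varepsilon}$ under both models. ∎

### D.4. Proof of Theorem 5

Let $\lambda=C_A\ell$ with $C_A$ large. We first construct a background, invariant under translation in $s_1$ on the face, and a bump over $B_\lambda(0)$. The bump will contain a point at distance more than $2A\ell^k$ from the background sheets. Let $\Delta$ be the bump minus the background.

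**One sheet.** The background has height $0$, and the bump has height $3A\ell^k\chi(s/\lambda)$. If $\sigma<3A\ell^k$, then $\mathcal N_1\mathcal E\le C\ell^{-d}$. The theorem then follows from Lemma C.1, with $\mathsf h^2$ bounded by the mass $C\lambda^d$. Otherwise $\Delta$ is $\delta$-small with $\delta=C\ell^k/\sigma$.

**Two sheets.** Put $\vartheta=C\theta+\lambda^{k-1}$. If $4\vartheta\lambda>\sigma$, then $\mathcal N_3\le C\mathcal N_1$, and the bound for one sheet suffices. Otherwise use, on all of $M^*$,
$$\nu=\frac1{1+\xi^2}\,\delta_{\vartheta s_2\xi}+\frac{\xi^2}{1+\xi^2}\,\delta_{-\vartheta s_2/\xi}.$$
The background has $\xi=1$. The bump has $\xi=1+\kappa\chi(s/\lambda)$, where $\kappa=c\lambda^{k-1}/\vartheta\le c$. Both heights are small in $C^k$.

The difference $g$ of the two heights satisfies $|g|+|\nabla g|\ge c\vartheta$, because $0$ is a regular value of $s_2$ on $M^*$ and $\kappa$ is small. So the models belong to $\mathcal P_2(0,\theta)$. At $s=(0,\lambda/2,0,\dots,0)$ the upper sheet is raised by $c\lambda^k/2$, which gives the required separation.

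The mean of $\nu$ is $0$ and its variance is $\vartheta^2s_2^2$, whatever the value of $\xi$. For $j\ge3$, the bump changes the $j$th moment by at most $C\kappa(4\vartheta\lambda)^j$. Thus $\Delta$ is $\delta$-small with $\delta=C\kappa(\vartheta\lambda/\sigma)^3$.

For both $m=1$ and $m=2$ we now have
$$\delta^2\lambda^d\le C/\mathcal N_{2m-1}(\ell,\theta).\tag{D.3}$$

**Rows of bumps.** Let $J=2I+1$ and $G(u)=\prod_{|i|\le I}(u-i)$. For $|u|<I+1$,
$$\pi|G(u)|=|\sin\pi u|\;\Gamma(I+1+u)\,\Gamma(I+1-u).$$
By log-convexity, the product of Gamma functions increases with $|u|$. Hence $|G(i\pm\frac14)|\ge|G(\frac14)|$ for $|i|\le I$, and $G$ has opposite signs at $i-\frac14$ and $i+\frac14$.

Each of the equations $G(u)=G(\pm\frac14)$ therefore has exactly one root $u_i^\pm$ in each interval $[i-\frac14,i+\frac14]$, and $u_0^\pm=\pm\frac14$. By Newton's identities, the measure
$$\varpi=\sum_{|i|\le I}\big(\delta_{8\lambda u_i^+}-\delta_{8\lambda u_i^-}\big)$$
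annihilates polynomials of degree less than $J$. Taylor's theorem and $\|\gamma_\sigma^{(J)}\|_1\le\sigma^{-J}\sqrt{J!}$ give
$$\|\varpi*\gamma_\sigma\|_1\le2J\min\big\{1,(7\sqrt J\lambda/\sigma)^J\big\}.$$

Let $J$ be the largest odd integer not exceeding $c\min\{\sigma^2/\ell^2,1/\ell\}$, with $c$ small. Then $49J\lambda^2/\sigma^2\le e^{-8}(1+\sigma^2/\ell)^{-1}$. If there is no such integer, then $\mathcal E(\ell)$ is bounded and we take $J=1$. In either case,
$$\|\varpi*\gamma_\sigma\|_1\le C\,\mathcal E(\ell)^{-c}/J.\tag{D.4}$$

Along the $s_1$-axis, place $M\ge\max\{8,c/(J\ell)\}$ disjoint cylinders of length $10J\lambda$ and radius $\lambda$. In each cylinder put bumps at the positions $8\lambda u_i^+$, or at the positions $8\lambda u_i^-$, measured from its centre. The bumps in a row are disjoint. The central bump of either row has distance at least $2\lambda$ from all bumps of the other row. So different choices give unions more than $2A\ell^k$ apart.

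The two rows differ by $\varpi*\Delta$. Lemma C.2, (D.3) and (D.4) give
$$\mathsf h^2\le\frac C{J\,\mathcal N_{2m-1}(\ell,\theta)\,\mathcal E(\ell)^c}.$$
Finally $J\log(M/4)\ge c\log(1/\ell)$, and Lemma C.1 completes the proof. ∎

### D.5. Proof of Theorem 6

The level follows from Theorem 1. The power in part 1 follows from Theorems 1 and 2 with $m'=m+1$.

Suppose that $m+1$ sheets meet at a point, and that their union is within $A\ell^k$ of a union of at most $m$ sheets. Lemma 4.1 then matches two of them to the same sheet, at points $O(\ell^k)$ apart. Their tangent projections therefore differ by $O(\ell^{k-1})$. This proves the rest of part 1.

For part 2, use one bump from Appendix D.1 with $m'=m+1$, $a=\ell^k$ and $R$ a large constant. Type 0 satisfies $H_0$, and type 1 satisfies $H_1(A\ell^k)$. By (D.1), $\mathsf H^2\le C/\mathcal N_{2^m}(\ell,0)$, so $n\mathsf H^2<1/8$.

For part 3, use the models of Appendix D.3 with $m'=m+1$. The separation argument of Appendix D.1 still applies, because the points above $s=0$ remain $aR$ apart and have nearly horizontal tangent planes. So type 1 satisfies $H_1(\sigma^k)$ for small $\sigma$. By (D.2) with $q=2^m$, we have $n\mathsf H^2\to0$ once $\varepsilon$ is small enough. ∎
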